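# A Short Stability Proof for Multitask Diffusion APA With Controlled Inter-Cluster Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short proof of the mean and mean-square stability bounds of Gogineni and Chakraborty for the multitask diffusion affine projection algorithm (APA) with controlled inter-cluster cooperation. The setting is theirs: independence assumptions and, for the second moment, a small step size model. We observe that the linear part of the second order recursion is the average of two first order steps of twice the step size. A single row-sum estimate then gives both bounds, without vectorization or Kronecker spectra. The moments are shown to be bounded, and to converge whenever the coefficients of their recursions do. We make explicit two tacit hypotheses, namely nonsingular input correlation and a step size inequality that remains strict in the limit, and show that neither can be dropped from the mean-square theorem.**

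***Index Terms*— Multitask network, affine projection algorithm, mean-square stability, block diagonal dominance.**

## I. Introduction

Diffusion strategies allow the nodes of a network to learn from streaming data by alternating local adaptation with neighborhood averaging [1]. In a multitask network, clusters of nodes estimate different but related vectors, and a regularization term couples adjacent clusters [2]. For colored input, the APA [3] is a natural local update, and it was brought to this setting in [4]. In [5], Gogineni and Chakraborty added control variables that switch individual inter-cluster links on and off. Their main theoretical result [5, Theorem 2] is a step size bound for stability of the mean square deviation (MSD). It builds on a companion bound for the mean [5, Theorem 1].

For $N$ nodes with $L$ taps each, the proof in [5] vectorizes the second moment, expands an $L^2N^2\times L^2N^2$ matrix in block Kronecker products, and finds common eigenvectors of its terms. The closest earlier argument, by Nassif *et al.* [6, Appendix B], likewise uses spectra of Kronecker sums. A well-known shortcut replaces the second order matrix by the Kronecker square of the mean transition matrix and squares the spectral radius [1], [7]. That shortcut does not prove the theorem of [5]: it treats a different recursion with a different stability range, and spectral radii do not control products of time-varying matrices.

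Our contributions are the following.

1) We deduce the mean-square bound from the first order estimate by one identity, (19) below. No second spectral calculation is needed.
2) We obtain the first order estimate one block row at a time. This also closes a gap in [5], where the diagonal and off-diagonal parts are maximized separately and the resulting estimate can exceed one for every step size.
3) We show on a two-node network that the constants are sharp for the moment recursions, and that the mean-square theorem needs both tacit hypotheses.

The tools are classical. The block maximum norm is taken from [1]. The row estimate is block diagonal dominance in the sense of Feingold and Varga [8], and Gershgorin's theorem was already invoked in [4] for the mean of the uncontrolled algorithm. Writing an update as a convex combination of Euler steps is the Shu–Osher device of numerical analysis; see [9]. What we add is their use to reduce the second order problem of [5] to the first order one. No result from these works is assumed in the proofs.

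Section II recalls the algorithm. Section III sets up the moment recursions and states the theorems, Section IV gives the examples, and Section V concludes. The theorems are proved in the two appendices.

## II. Network Model and Algorithm

Node $k\in\{1,\dots,N\}$ observes

$$d_k(n)=\mathbf u_k^T(n)\mathbf w_k^\star+\vartheta_k(n),\tag{1}$$

where $\mathbf u_k(n)\in\mathbb R^L$ is the input vector, $\vartheta_k(n)$ is noise, and $\mathbf w_k^\star$ is common to all nodes in the cluster of $k$. The $P$ latest input vectors form the columns of $\mathbf U_k(n)$. The corresponding outputs and noise samples form the vectors $\mathbf d_k(n)$ and $\boldsymbol\vartheta_k(n)$. For a fixed $\epsilon>0$, put

$$\mathbf V_k(n)=\mathbf U_k(n)\big(\epsilon\mathbf I+\mathbf U_k^T(n)\mathbf U_k(n)\big)^{-1},\qquad \mathbf Z_k(n)=\mathbf V_k(n)\mathbf U_k^T(n).$$

Let $\mathcal I_k$ be the set of neighbors of $k$ in other clusters. With step size $\mu>0$, regularization strength $\eta\ge0$ and arbitrary fixed initial weights, the algorithm of [5] is

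$$\begin{aligned}
\boldsymbol\psi_k(n+1)&=\mathbf w_k(n)+\mu\mathbf V_k(n)\big(\mathbf d_k(n)-\mathbf U_k^T(n)\mathbf w_k(n)\big)\\
&\quad+\mu\eta\sum_{l\in\mathcal I_k}\rho_{kl}\delta_{kl}(n)\big(\mathbf w_l(n)-\mathbf w_k(n)\big),\\
\mathbf w_k(n+1)&=\sum_l a_{lk}\boldsymbol\psi_l(n+1).
\end{aligned}\tag{2}$$

The weights $a_{lk}\ge0$ satisfy $\sum_l a_{lk}=1$ and vanish unless $l$ is in the cluster of $k$. The weights $\rho_{kl}\ge0$ satisfy $\sum_{l\in\mathcal I_k}\rho_{kl}\le1$. In [5], the control variable $\delta_{kl}(n)$ opens a link when the estimates of node $l$ have recently fitted the data of node $k$ better than its own. Our proofs do not depend on this rule and allow any $\delta_{kl}(n)\in[0,1]$.

## III. Performance Analysis

### A. Network Global Model

Stack the node vectors into $\mathbf w(n)$ and $\mathbf w^\star$, and let $\widetilde{\mathbf w}(n)=\mathbf w^\star-\mathbf w(n)$. Define two $LN\times LN$ matrices by

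$$[\mathcal A\mathbf x]_k=\sum_l a_{lk}\mathbf x_l,\qquad
[\mathcal Q(n)\mathbf x]_k=\sum_{l\in\mathcal I_k}\rho_{kl}\delta_{kl}(n)(\mathbf x_k-\mathbf x_l).\tag{3}$$

Since $\mathcal A\mathbf w^\star=\mathbf w^\star$, substituting (1) in (2) gives

$$\widetilde{\mathbf w}(n+1)=\mathcal A\big[(\mathbf I-\mu\mathbf M(n))\widetilde{\mathbf w}(n)+\mu\mathbf g(n)\big],\tag{4}$$

where $\mathbf Z(n)=\operatorname{blockdiag}\{\mathbf Z_k(n)\}$ and

$$\mathbf M(n)=\mathbf Z(n)+\eta\mathcal Q(n),\qquad
\mathbf g(n)=\eta\mathcal Q(n)\mathbf w^\star-\operatorname{col}\{\mathbf V_k(n)\boldsymbol\vartheta_k(n)\}.$$

We adopt the assumptions of [5], in the form in which they are used there.

*Assumption 1:* The inputs are stationary and independent across nodes, and each $\mathbf R_{u,k}=E[\mathbf u_k(n)\mathbf u_k^T(n)]$ is positive definite.

*Assumption 2:* The noise is zero-mean Gaussian, i.i.d. in time, and independent across nodes and of the inputs.

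*Assumption 3:* The weights $a_{lk}$ and $\rho_{kl}$ do not vary with time.

*Assumption 4:* At each time, the four families $\{\mathbf w_k(n)\}$, $\{\mathbf U_k(n)\}$, $\{\boldsymbol\vartheta_k(n)\}$ and $\{\delta_{kl}(n)\}$ are treated as mutually independent.

*Assumption 5:* In the second moment recursion, the terms of order $\mu^2$ that involve $\widetilde{\mathbf w}(n)$ are discarded.

Positive definiteness is tacit in [5], and Section IV shows that it is needed. Assumptions 4 and 5 are modeling idealizations. They serve only to produce the recursions (8) and (11), which are the subject of the theorems both here and in [5].

A bar will denote expectation. The singular value decomposition of $\mathbf U_k(n)$ gives $\mathbf 0\preceq\mathbf Z_k(n)\preceq\mathbf I$ and $\|\mathbf V_k(n)\|_2\le1/(2\sqrt\epsilon)$. Hence

$$\overline{\mathbf g}(n)=(\overline{\mathbf M}(n)-\overline{\mathbf Z})\mathbf w^\star
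\quad\text{and}\quad
\mathbf S(n)=E[\mathbf g(n)\mathbf g^T(n)]$$

are bounded sequences. Each $\overline{\mathbf Z}_k$ is positive definite, because $\mathbf x^T\overline{\mathbf Z}_k\mathbf x=0$ forces $\mathbf U_k^T(n)\mathbf x=\mathbf 0$ almost surely, and so $\mathbf x^T\mathbf R_{u,k}\mathbf x=0$.

Let $\lambda>0$ and $\Lambda$ be the smallest and largest eigenvalues among all the $\overline{\mathbf Z}_k$, and set

$$\beta_k(n)=\sum_{l\in\mathcal I_k}\rho_{kl}E[\delta_{kl}(n)],\qquad
\beta=\limsup_{n\to\infty}\max_k\beta_k(n)\le1.\tag{5}$$

For a vector with $L\times1$ blocks, or a square matrix with $L\times L$ blocks, define

$$\|\mathbf X\|_b=\max_{k,j}\|\mathbf X_{kj}\|_F,\tag{6}$$

where $\|\cdot\|_F$ is the Frobenius norm. Multiplication by $\mathcal A$ forms convex combinations of blocks, and transposition preserves their norms. Thus

$$\|\mathcal A\mathbf X\|_b\le\|\mathbf X\|_b,\qquad\text{and}\qquad\|\mathbf X^T\|_b=\|\mathbf X\|_b\ \text{ for square }\mathbf X.\tag{7}$$

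We also need the usual geometric series argument.

*Lemma 1:* In a finite-dimensional normed space, let $x_{n+1}=T_nx_n+c_n$, where the $T_n$ are linear, $\limsup\|T_n\|<1$, and $c_n$ is bounded. Then $x_n$ is bounded. If also $T_n\to T$ and $c_n\to c$, then $x_n\to(I-T)^{-1}c$.

*Proof:* Choose $q<1$ with $\|T_n\|\le q$ for all large $n$. For large $j$ and $n\ge j$, iteration gives $\|x_n\|\le q^{n-j}\|x_j\|+\sup_{i\ge j}\|c_i\|/(1-q)$. Hence $\limsup\|x_n\|\le\limsup\|c_n\|/(1-q)$. In the convergent case $\|T\|\le q$, so $x=(I-T)^{-1}c$ exists. Apply the last inequality to $x_n-x$, whose input $(T_n-T)x+c_n-c$ tends to zero. □

### B. First Order Convergence Analysis

Write $\mathbf m(n)=E[\widetilde{\mathbf w}(n)]$ and $\mathbf G_n(t)=\mathbf I-t\overline{\mathbf M}(n)$. The expectation of (4) is

$$\mathbf m(n+1)=\mathcal A\mathbf G_n(\mu)\mathbf m(n)+\mu\mathcal A\overline{\mathbf g}(n),\tag{8}$$

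which is [5, (39)].

*Theorem 1:* Let Assumptions 1–4 hold, and let

$$0<\mu<\frac{2}{\Lambda+2\eta\beta}.\tag{9}$$

Then $\mathbf m(n)$ is bounded. If $\mathcal A\overline{\mathbf M}(n)$ converges, then

$$\mathbf m(n)\to(\mathbf I-\mathcal B)^{-1}\mathbf r,\qquad
\mathcal B=\lim_n\mathcal A\mathbf G_n(\mu),\quad\mathbf r=\lim_n\mu\mathcal A\overline{\mathbf g}(n).\tag{10}$$

*Proof:* See Appendix A. □

### C. Second Order Convergence Analysis

Multiply (4) by its transpose and take expectations. Under Assumptions 1–5, the second moment $E[\widetilde{\mathbf w}(n)\widetilde{\mathbf w}^T(n)]$ is modeled by the solution of

$$\mathbf K(n+1)=\mathcal F_n(\mathbf K(n))+\mathbf C(n),\tag{11}$$

where

$$\begin{aligned}
\mathcal F_n(\mathbf X)&=\mathcal A\big[\mathbf X-\mu\overline{\mathbf M}(n)\mathbf X-\mu\mathbf X\overline{\mathbf M}^T(n)\big]\mathcal A^T,\\
\mathbf C(n)&=\mathcal A\big[\mu\overline{\mathbf g}(n)\mathbf m^T(n)+\mu\mathbf m(n)\overline{\mathbf g}^T(n)+\mu^2\mathbf S(n)\big]\mathcal A^T.
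\end{aligned}\tag{12}$$

Multiplying (11) by a weighting matrix $\boldsymbol\Sigma\succeq\mathbf 0$ and taking the trace gives exactly [5, (34)] with the approximation [5, (26)]. In the notation there, $\mathcal F_n$ is $\mathcal F_\delta(n)$ before vectorization, $\mathbf S(n)$ supplies the terms in $\boldsymbol\gamma$ and $\mathbf r_{b,\delta}(n)$, and the two cross terms supply the term in $\boldsymbol\alpha_\delta(n)$.

*Theorem 2:* Let Assumptions 1–5 hold, so that the second moment is described by (11), and let

$$0<\mu<\frac{1}{\Lambda+2\eta\beta}.\tag{13}$$

Then $\mathbf K(n)$ is bounded, and hence so is every weighted MSD $\operatorname{Tr}(\boldsymbol\Sigma\mathbf K(n))$. If $\mathcal A\overline{\mathbf M}(n)$ and $\mathcal A\mathbf S(n)\mathcal A^T$ converge, then $\mathcal F_n$, $\mathbf C(n)$ and $\mathbf K(n)$ converge, and the steady-state network MSD is

$$\lim_n\frac1N\operatorname{Tr}\mathbf K(n)=\frac1N\operatorname{Tr}\big[(\mathrm{Id}-\mathcal F_\infty)^{-1}(\mathbf C(\infty))\big].\tag{14}$$

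*Proof:* See Appendix B. □

Conditions (9) and (13) are the bounds [5, (19), (35)]. These are printed with $\max_k\beta_k(n)$ and an unquantified $n$, and are then applied at $n=\infty$ as well. The upper limit in (5) makes this precise, and it imposes nothing on any finite initial stretch. The limits (10) and (14) are the steady-state expressions [5, (20), (37)]. Our convergence hypotheses ask only for the existence of $E[\mathcal B_\delta(\infty)]$ and $\mathbf r_{b,\delta}(\infty)$, which those expressions presuppose.

## IV. Two-Node Case Studies

This section examines the hypotheses and is not used in the proofs. Take two single-node clusters with $L=P=1$, $\mathcal A=\mathbf I$, $\rho_{12}=\rho_{21}=1$, $\eta>0$, $\overline Z_1=\overline Z_2=z$ and $w_1^\star-w_2^\star=1$. The inputs are i.i.d., and the controls are drawn independently of the data and of the past, in keeping with Assumption 4.

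Suppose both controls have mean $\pi_n$. With $\mathbf v=(1,-1)^T$, the scalars $x_n=\mathbf v^T\mathbf m(n)$ and $y_n=\mathbf v^T\mathbf K(n)\mathbf v$ obey

$$\begin{aligned}
x_{n+1}&=[1-\mu(z+2\eta\pi_n)]x_n+2\mu\eta\pi_n,\\
y_{n+1}&=[1-2\mu(z+2\eta\pi_n)]y_n+4\mu\eta\pi_nx_n+\mu^2\eta^2E[(\delta_{12}(n)+\delta_{21}(n))^2]+c,
\end{aligned}\tag{15}$$

where the constant $c$ is due to the noise.

*The constants are sharp.* For constant $\pi_n$, the two multipliers in (15) fall below $-1$ as soon as $\mu$ exceeds the bounds (9) and (13), respectively.

*The inequality must stay strict in the limit.* Let $\pi_n<1/2$ tend to $1/2$, and take $\mu=1/(z+\eta)$. Then $\mu<1/(z+2\eta\pi_n)$ at every finite $n$, and $x_n$ converges by Lemma 1. Choose binary controls that coincide at even times and are never both one at odd times. The expectation in (15) then alternates between $4\pi_n$ and $2\pi_n$. If $y_n$ were bounded, $y_{n+1}+y_n$ would have limits along even and odd times that differ by $\mu^2\eta^2$. This would give $y_{2n+2}-y_{2n}\to-\mu^2\eta^2$, contradicting boundedness.

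*Positive definiteness cannot be dropped.* Take zero input, so that $z=0$, and let the controls be independent fair bits. With $\mathbf 1=(1,1)^T$, we have $\mathbf 1^T\overline{\mathbf M}(n)=\mathbf 0$ and $\mathbf 1^T\overline{\mathbf g}(n)=0$. By (11), $\mathbf 1^T\mathbf K(n)\mathbf 1$ grows by $\mu^2\eta^2/2$ at each step, for every $\mu>0$.

*Separate maximization is insufficient.* Finally, let $\delta_{12}\equiv1$, $\delta_{21}\equiv0$ and $\eta>z>0$. The right-hand sides of [5, (45)] and [5, (48)] are at least $1+\mu(\eta-z)$ and $1+2\mu(\eta-z)$, so those estimates certify no step size. Theorems 1 and 2 cover this case on the full ranges (9) and (13).

## V. Conclusion

Within the moment model of [5], both stability bounds follow from one row-sum estimate, applied with step $\mu$ for the mean and with step $2\mu$ for the second moment. This also explains why the two bounds differ by a factor of exactly two.

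## Appendix A: Proof of Theorem 1

Fix $n$ and $t>0$, and put $s_k=t\eta\beta_k(n)$. For a block vector or block matrix $\mathbf X$, (3) gives

$$[\mathbf G_n(t)\mathbf X]_{kj}=\big((1-s_k)\mathbf I-t\overline{\mathbf Z}_k\big)\mathbf X_{kj}+t\eta\sum_{l\in\mathcal I_k}\rho_{kl}E[\delta_{kl}(n)]\,\mathbf X_{lj}.\tag{16}$$

The matrix multiplying $\mathbf X_{kj}$ is symmetric, and the other coefficients are nonnegative with sum $s_k$. The Frobenius norm of (16) is therefore at most $\|\mathbf X\|_b$ times the maximum, over the eigenvalues $z$ of $\overline{\mathbf Z}_k$, of

$$|1-tz-s_k|+s_k=\max\{1-tz,\ tz+2s_k-1\}.\tag{17}$$

Since $\lambda\le z\le\Lambda$, it follows that

$$\|\mathbf G_n(t)\mathbf X\|_b\le q_n(t)\|\mathbf X\|_b,\qquad
q_n(t)=\max\Big\{1-t\lambda,\ t\big(\Lambda+2\eta\max_k\beta_k(n)\big)-1\Big\}.\tag{18}$$

In particular, $\limsup_n q_n(t)<1$ whenever $0<t<2/(\Lambda+2\eta\beta)$.

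Take $t=\mu$. By (7) and (18), Lemma 1 applies to (8), so $\mathbf m(n)$ is bounded. If $\mathcal A\overline{\mathbf M}(n)$ converges, then so do $\mathcal A\mathbf G_n(\mu)$ and $\mathcal A\overline{\mathbf g}(n)$, and Lemma 1 gives (10). □

## Appendix B: Proof of Theorem 2

The definition (12) can be rewritten as

$$\mathcal F_n(\mathbf X)=\mathcal A\,\frac{\mathbf G_n(2\mu)\mathbf X+\big(\mathbf G_n(2\mu)\mathbf X^T\big)^T}{2}\,\mathcal A^T.\tag{19}$$

Hence, by (7) and (18),

$$\|\mathcal F_n(\mathbf X)\|_b\le q_n(2\mu)\|\mathbf X\|_b,\tag{20}$$

and $\limsup_n q_n(2\mu)<1$ under (13). As (13) implies (9), the sequence $\mathbf m(n)$ is bounded, and so is $\mathbf C(n)$. Lemma 1 applied to (11) shows that $\mathbf K(n)$ is bounded.

If $\mathcal A\overline{\mathbf M}(n)$ and $\mathcal A\mathbf S(n)\mathcal A^T$ converge, then $\mathcal F_n$ and $\mathbf C(n)$ converge by (12) and Theorem 1. Lemma 1 then gives the convergence of $\mathbf K(n)$ and (14). □

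*Remark:* For small enough $\mu$, the same estimate gives boundedness under Assumptions 1–4 alone. Restoring the discarded terms adds $\mu^2\mathcal AE[\mathbf M(n)\mathbf X\mathbf M^T(n)]\mathcal A^T$ to $\mathcal F_n(\mathbf X)$, and adds to $\mathbf C(n)$ a term that is bounded whenever $\mathbf m(n)$ is. By (3) and $\|\mathbf Z_k(n)\|_2\le1$, every realization satisfies $\|\mathbf M(n)\mathbf X\|_b\le(1+2\eta)\|\mathbf X\|_b$. If

$$0<\mu<\min\left\{\frac{1}{\lambda+\Lambda+2\eta},\ \frac{2\lambda}{(1+2\eta)^2}\right\},$$

then (9) holds and $q_n(2\mu)=1-2\mu\lambda$. The restored operator therefore has norm at most $1-2\mu\lambda+\mu^2(1+2\eta)^2<1$, and Lemma 1 bounds the untruncated second moment.
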